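# Masked Low-Rank Approximation under Constant Communication Complexity and Polynomial Hardness of Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

A low-rank matrix can be fitted efficiently to a prescribed set of entries, up to an additive error, if the output rank may grow with the randomized communication complexity of the observation pattern. Musco, Musco and Woodruff (2021) proved this and asked whether the additive error can be replaced by a relative error. We show that in general it cannot.

We exhibit a fixed $N\times N$ mask of constant randomized communication complexity on which no polynomial-time algorithm can complete every matrix of rank $\operatorname{polylog}N$ to one of rank $cN^{1/4}/\sqrt{\log N}$. The assumption is that subexponentially secure pseudorandom functions exist in $\mathsf{NC}^1$. Polynomial security gives the same conclusion for planted rank $N^\delta$, for any $\delta>0$. The output matrix is unrestricted, and the bound tolerates a mean squared error of order $1/r$ at output rank $r$. The exponent $1/4$ is sharp for this mask, as we show by a matching relative-error algorithm. The proof rests on a lemma which turns any accurate low-rank fit, however ill-conditioned, into a short description of a Boolean table. Applications to incoherent matrix completion and Euclidean embedding are also given.

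## 1 Introduction

Fitting a low-rank matrix to a subset of the entries of a data matrix is a basic task in machine learning. It underlies matrix completion, factor analysis and the compression of kernel matrices. Given $A\in\mathbb R^{N\times N}$, a mask $W\in\{0,1\}^{N\times N}$ and a target rank $k$, write

$$
\operatorname{cost}(L)=\|W\circ(A-L)\|_F^2,\qquad \mathrm{OPT}_k=\inf_{\operatorname{rank}(M)\le k}\operatorname{cost}(M).
$$

The problem is NP-hard already for $k=3$ (Peeters, 1996). It is therefore common to allow a *bicriteria* solution, which has rank larger than $k$ but is compared with $\mathrm{OPT}_k$.

Musco et al. (2021) found a general way to obtain such solutions. Let $R_\epsilon(W)$ be the public-coin communication complexity of $W$ with two-sided error $\epsilon$. Their Theorem 2 computes, in polynomial time, a matrix $L$ of rank $k\,2^{R_\epsilon(W)}$ with

$$
\operatorname{cost}(L)\le \mathrm{OPT}_k+2\epsilon\|W\circ A\|_F^2+\epsilon\|(1-W)\circ L_{\rm opt}\|_F^2, \tag{1.1}
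$$

where $L_{\rm opt}$ is an optimal solution. The last term disappears if one uses protocols that never mistake an unobserved entry for an observed one.

The error in (1.1) does not vanish when the data are exactly of low rank, and Section 7 of their paper asks for the guarantee $(1+\epsilon)\mathrm{OPT}_k$ instead. It also asks which complexity measure of $W$ governs the rank achievable in polynomial time. Their lower bound, which rests on a coloring conjecture, is of order at most $\log N/\log\log N$. They obtain a bound exponential in the communication only when the output must have nonnegative or binary factors. The rank achievable for matrix completion had been raised earlier by Hardt et al. (2014, Question 4.2). This leaves the following question:

*If a mask has small randomized communication complexity, can relative error be achieved in polynomial time with rank polynomial in $k$ and $\log N$?*

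We answer it negatively under a standard cryptographic assumption. Our mask is the disjunction of two equality tests. Rows and columns are indexed by the cells of an $n\times n$ board, and an entry is observed when a rook can move from one cell to the other.

The argument encodes a Boolean table $z$ on the board as a partial matrix $A^z$. If a small branching program computes $z$, then a telescoping sum of hybrid computations gives a low-rank completion of $A^z$. Conversely, any accurate fit of rank $r$ allows most of $z$ to be decoded from $O(nr^2)$ real parameters, which is impossible for a random table when $r\ll\sqrt{n/\log n}$. A good algorithm would thus distinguish pseudorandom tables from random ones. The difficulty in the converse is that the fit is inexact and its factors may be arbitrarily large. We handle this by measuring every vector against Gram matrices formed from the fit itself, so that only leverage scores enter the bound.

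The paper makes three contributions. First, we prove that (1.1) has no relative-error counterpart, even for masks of constant communication complexity. The same theorem separates polylogarithmic from polynomial rank for real matrix completion with an unrestricted output. Second, we give matching algorithms, which show that the rank needed for relative error on our mask is $N^{1/4+o(1)}$ when $k$ is a sufficiently large power of $\log N$. Third, we transfer the lower bound to incoherent matrices with most entries observed and to Euclidean embedding.

### 1.1 Notation

We write $[n]=\{1,\dots,n\}$ and take logarithms in base two. The entrywise product is $\circ$, the Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\|X\|_W=\|W\circ X\|_F$. For an index set $\ell$, $X[\ell]$ is the corresponding principal submatrix. The adjugate of $S$ is $\operatorname{adj}(S)$, and $\mathbf 1\{\cdot\}$ is an indicator.

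### 1.2 Outline

Section 2 introduces the mask and states the lower and upper bounds. Section 3 gives two applications, and Section 4 concludes. Related work and all proofs are in the supplementary material.

## 2 Low-rank approximation on the rook mask

**Definition 2.1.** Let $N=n^2$ and $\Omega=[n]\times[n]$, whose elements are called *cells*. A *line* is a set of the form $\{i\}\times[n]$ (horizontal) or $[n]\times\{j\}$ (vertical). The *rook mask* $W\in\{0,1\}^{\Omega\times\Omega}$ is

$$
W_{(i,j),(i',j')}=\mathbf 1\{i=i'\text{ or }j=j'\}.
$$

From now on $W$ denotes this mask. Its support is the union of the $2n$ blocks $\ell\times\ell$, where $\ell$ is a line. Diagonal entries lie in two blocks and all other observed entries lie in one. Hence

$$
\|X\|_W^2\le\sum_{\ell}\|X[\ell]\|_F^2\le 2\|X\|_W^2. \tag{2.1}
$$

**Remark 1.** Comparing random hashes of the two coordinates gives $R_\epsilon(W)\le 2\lceil\log(2/\epsilon)\rceil+1$. Thus (1.1) holds with rank $O(k/\epsilon^2)$. Other familiar measures are also bounded. The $\gamma_2$ norm is at most $3$, because $W=I\otimes J+J\otimes I-I\otimes I$ with $J$ the all-ones matrix. The sign rank is at most $10$, because $\frac12-(i-i')^2(j-j')^2$ is positive exactly on the mask.

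An *oblivious branching program* of width $w$ and length $T$ has state space $[w]$, a fixed initial state and a set of accepting states. At step $t\in[T]$ it reads an input bit whose position depends only on $t$. It then updates its state as a function of $t$, that bit and the current state. Its *size* is $w(T+1)$.

**Assumption 2.2.** There are an integer $b$ and, for every $\lambda$, a distribution $\mathcal F_\lambda$ on functions $\{0,1\}^\lambda\to\{0,1\}$ with the following properties.

1. For large $\lambda$, every function in the support of $\mathcal F_\lambda$ has an oblivious branching program of size at most $\lambda^b$.
2. For every randomized oracle algorithm running in time $\operatorname{poly}(\lambda)$, the probabilities of accepting $F\sim\mathcal F_\lambda$ and of accepting a uniformly random function differ by $o(1)$.

The *strong form* of the assumption requires the second property for running time $2^{\lambda^\gamma}$, for some $\gamma>0$.

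**Remark 2.** By Barrington (1989), any pseudorandom function family in $\mathsf{NC}^1$ satisfies Assumption 2.2. Naor and Reingold (2004) construct such families from the hardness of factoring Blum integers, and separately from the decisional Diffie–Hellman assumption. Subexponential hardness of either problem gives the strong form.

### 2.1 Results on hardness

Set

$$
r_*=\sqrt{\frac{n}{48\log(22n)}}\asymp\frac{N^{1/4}}{\sqrt{\log N}}.
$$

**Theorem 2.3.** *Suppose Assumption 2.2 holds, fix $\delta\in(0,1)$, and let $k=\lfloor N^\delta\rfloor$. No randomized polynomial-time algorithm performs the following task for all large $n$.*

*The input is $k$ and a matrix $A\in\{0,\pm1\}^{\Omega\times\Omega}$ that vanishes on the diagonal and off the mask. It is promised to agree on the mask with $XY^\top$ for some $X,Y\in\{0,\pm1\}^{\Omega\times k}$. With probability at least $2/3$, the output is a rational matrix $L$ such that*

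$$
r:=\max\{1,\operatorname{rank}(L)\}\le r_*\qquad\text{and}\qquad \|A-L\|_W^2\le 10^{-4}\,\frac{n^3}{r}. \tag{2.2}
$$

*Under the strong form of the assumption, the same holds with $k=\lfloor(\log N)^C\rfloor$ for some constant $C$.*

There are fewer than $2n^3$ observed entries, so (2.2) permits a mean squared error of order $1/r$. In particular, the theorem does not depend on exact arithmetic.

**Corollary 2.4.** *Under Assumption 2.2, the following hold on the rook mask.*

1. *For any constants $a,\eta>0$ and any finite factor $K=K(N,k)$, no randomized polynomial-time algorithm guarantees $\operatorname{cost}(L)\le K\cdot\mathrm{OPT}_k$ with rank at most $k^aN^{1/4-\eta}$.*
2. *Let $k$ be as in Theorem 2.3 and $0<\epsilon=\epsilon(N)\le 5\cdot10^{-5}$. No randomized polynomial-time algorithm guarantees $\operatorname{cost}(L)\le\mathrm{OPT}_k+\epsilon\|A\|_F^2$ with rank at most $\min\{r_*,\,5\cdot10^{-5}/\epsilon\}$.*

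**Remark 3.** By Remark 1, the first part excludes every relative-error rank bound of the form $g(W)\cdot\operatorname{poly}(k,\log N)$ in which $g$ is a function of the randomized communication complexity, the $\gamma_2$ norm or the sign rank. The deterministic communication complexity $D$ of $W$ is at most $\lceil\log N\rceil+1$, so $r_*\ge2^{(1/4-o(1))D}$. This is the exponential dependence that Musco et al. (2021) established for nonnegative and binary factorizations, now without any restriction on the factors.

The theorem follows from two lemmas about one family of instances. For $z\in\{0,1\}^\Omega$, define

$$
A^z_{(i,j),(i',j')}=\begin{cases}z_{ij}-z_{ij'},& i=i',\\ 0,& i\ne i'.\end{cases} \tag{2.3}
$$

This matrix vanishes on every vertical block, including the diagonal.

**Lemma 2.5.** *Suppose an oblivious branching program of size $S$ computes $z_{ij}$ from a string each of whose bits depends only on $i$ or only on $j$. Then $A^z$ agrees on the mask with $XY^\top$ for some $X,Y\in\{0,\pm1\}^{\Omega\times S}$.*

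The second is our key incompressibility lemma.

**Lemma 2.6.** *Let $1\le r\le r_*$ be an integer and let $z$ be uniform on $\{0,1\}^\Omega$. With probability at least $1-2^{-n^2/4}$, every real matrix $L$ of rank at most $r$ satisfies $\|A^z-L\|_W^2>10^{-4}n^3/r$.*

Every observed block of $A^z$ has rank at most two, whatever $z$ is. All the difficulty therefore lies in joining the blocks into a single low-rank matrix.

### 2.2 Matching algorithms

Call $\max_\ell\operatorname{rank}(M[\ell])$ the *line rank* of $M$. It is at most $\operatorname{rank}(M)$. In the next theorem we count arithmetic operations and treat the singular value decomposition as a primitive.

**Theorem 2.7.** *Let $A\in\mathbb R^{\Omega\times\Omega}$, $k\ge1$ and $\epsilon\in(0,1)$. For each of the following guarantees, there is a deterministic polynomial-time algorithm whose output $L$ satisfies it simultaneously for all $M$ of line rank at most $k$.*

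1. *$\operatorname{cost}(L)\le\operatorname{cost}(M)+\epsilon\|A\|_W^2$ and $\operatorname{rank}(L)=O(k/\epsilon^2)$. If $A$ has zero diagonal, the rank is $O(k/\epsilon)$.*
2. *$\operatorname{cost}(L)\le(1+\epsilon)\operatorname{cost}(M)$ and $\operatorname{rank}(L)=O(\sqrt k\,N^{1/4}+k^3/\epsilon^2)$.*

The second guarantee is attained by Algorithm 1.

> **Algorithm 1: Relative-error approximation on the rook mask**
>
> 1. For each line $\ell$, compute a best rank-$k$ approximation $C_\ell$ of $A[\ell]$.
> 2. Find $g\in\mathbb R^\Omega$ that minimizes, within a factor of two, the convex function $\Phi(g)=\sum_\ell\big(\sum_{\alpha\in\ell}|g_\alpha-(C_\ell)_{\alpha\alpha}|\big)^2$.
> 3. Add a rank-one matrix to each $C_\ell$ so that its diagonal agrees with $g$.
> 4. Join the corrected blocks into one matrix $L_1$ by Lemma B.1.
> 5. Apply the algorithm of part 1 to $A-L_1$, with parameters $2k+1$ and $\epsilon/(68k)$. Add its output to $L_1$.

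**Remark 4.** Under the strong assumption, with $k=\lfloor(\log N)^C\rfloor$ and constant $\epsilon$, the rank needed for relative error in polynomial time is $N^{1/4}$ up to logarithmic factors. Additive error on the same mask needs only rank $O(k)$. For inputs with zero diagonal and $N^{-1/4}\le\epsilon\le5\cdot10^{-5}$, the rank needed for additive error $\epsilon\|A\|_W^2$ is $1/\epsilon$ up to logarithmic factors.

## 3 Additional Applications

Throughout this section we work under Assumption 2.2 or its strong form, with the corresponding $k$ from Theorem 2.3.

### 3.1 Incoherent Matrix Completion

A matrix of order $p$ and rank $k$ is *$\mu$-incoherent* if every row of its left and right singular vector matrices has squared norm at most $\mu k/p$. Hardt et al. (2014) showed that their constant-rank hardness persists for incoherent matrices with most entries observed. A padding argument gives the same for our polynomial bound.

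**Corollary 3.1.** *Consider partial matrices of order $10N$ with at least $91\%$ of the entries observed, promised to have a $10$-incoherent completion of rank $k$. No randomized polynomial-time algorithm finds a completion of rank at most $r_*$ for all such inputs.*

### 3.2 Euclidean Embedding

Suppose some pairwise distances among a set of points are prescribed, and we seek a realization in low dimension. A standard method solves a semidefinite program and applies a random projection (Johnson and Lindenstrauss, 1984). In dimension $r\gtrsim\log N$, it preserves bounded squared distances among $O(N)$ points up to error $O(\sqrt{\log N/r})$.

**Corollary 3.2.** *Consider $2N+1$ points with some squared distances prescribed in $[0,4]$, promised to have an exact realization in $\mathbb R^{k+2}$. No randomized polynomial-time algorithm finds, for all such inputs, a dimension $1\le r\le r_*$ and points in $\mathbb R^r$ that match every prescribed squared distance within $1/(300k\sqrt r)$.*

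**Remark 5.** Under the strong assumption, random projection is therefore optimal among efficient methods for $r\le r_*$, up to logarithmic factors. This holds even when an exact realization exists in polylogarithmic dimension.

## 4 Conclusion

Randomized communication complexity controls the additive guarantee (1.1), but it does not control relative error. Two equality tests already force the output rank up to $N^{1/4-o(1)}$, and this exponent is attained by a polynomial-time algorithm.

The lower bound has three limitations. It rests on a cryptographic assumption and is not an NP-hardness result. It needs a planted rank that is at least polylogarithmic, so it does not decide the rank-three question of Hardt et al. (2014, Question 4.3). Finally, it concerns two-sided communication, and does not exclude relative error for masks with cheap one-sided protocols of the kind described after (1.1), or for the particular patterns tabulated by Musco et al. (2021).

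---

# Supplementary Material

Appendix A discusses related work. Appendices B and C prove the results of Sections 2 and 3. Appendix D proves the key incompressibility lemma.

## A Related work

Three lines of research are relevant.

- **Masked and weighted approximation.** Besides Musco et al. (2021), Razenshteyn et al. (2016) obtain relative error in time exponential in the rank and in parameters of the weights. Bhaskara et al. (2021) give additive guarantees by a greedy method. Woodruff and Yasuda (2024) obtain relative error for low-rank weights, with an output that has a short description but need not have low rank.

- **Hardness of matrix completion.** The lower bounds in Table 1 come from graph coloring. Chawin and Haviv (2023, 2025) use line digraphs, whose adjacency is also defined by equality tests. Over the reals, their results concern constant ranks and require a positive semidefinite or bounded output.

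- **Matrix methods and pseudorandomness.** Razborov (1990) related ranks of partial matrices to formula size. Pudlák and Rödl (1992) represented branching programs by intersecting subspaces, and bounded the dimension required for random graphs by counting sign patterns. Lemma 2.5 and the zero-error case of Lemma 2.6 are close in spirit to these results. That an efficient test for high complexity breaks pseudorandom functions is the argument of Razborov and Rudich (1997). Kushilevitz and Weinreb (2009) used pseudorandom functions to show that communication complexity is hard to approximate.

| Work | Assumption | Restriction on output | Planted rank | Rank excluded |
|---|---|---|---|---|
| Peeters (1996) | $\mathsf P\ne\mathsf{NP}$ | none | $3$ | $3$ |
| Hardt et al. (2014) | coloring conjecture | bounded entries | constant | any constant |
| Musco et al. (2021) | coloring conjecture | none | $3$ | $\Omega(D/\log D)$ |
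| Musco et al. (2021) | coloring conjecture | nonnegative or binary factors | $3$ | $2^{\Omega(D)}$ |
| Chawin and Haviv (2025) | $\mathsf P\ne\mathsf{NP}$ | semidefinite or bounded | large constant | larger constant, with arbitrary ratio |
| This work | Assumption 2.2, strong form | none | $\operatorname{polylog}N$ | $\Omega(N^{1/4}/\sqrt{\log N})$ |

*Table 1: Lower bounds over the reals. Here $D=O(\log N)$ is the deterministic communication complexity of the mask. The assumptions and planted ranks differ, so the last row does not subsume the others.*

Two further ideas in our proofs have precedents. The hashing step in Theorem 2.7 is the construction of Musco et al. (2021) for a masked diagonal, applied within each line. We also use the principle that a low-rank error cannot hide in a sparse set of entries. Versions of it appear in Appendix A of their paper and, for differences of incoherent matrices, in Chai and Fan (2024). We prove the forms that we need.

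## B Main Proofs in Section 2

### B.1 Proof of Lemma 2.5

Let the program have width $w$ and length $T$. For cells $\alpha,\beta$ and $0\le t\le T$, let $H_t(\alpha,\beta)$ be its output when the first $t$ steps read the string of $\alpha$ and the remaining steps read the string of $\beta$. Then $H_T(\alpha,\beta)=z_\alpha$ and $H_0(\alpha,\beta)=z_\beta$.

Each hybrid factors as $H_t(\alpha,\beta)=\langle p_t(\alpha),s_t(\beta)\rangle$. Here $p_t(\alpha)\in\{0,1\}^w$ indicates the state after $t$ steps on $\alpha$. The vector $s_t(\beta)\in\{0,1\}^w$ indicates the states from which the remaining steps accept $\beta$. Moreover,

$$
H_t(\alpha,\beta)=H_{t-1}(\alpha,\beta)\quad\text{if the bit read at step $t$ is the same for $\alpha$ and $\beta$.} \tag{B.1}
$$

Let $\mathcal T\subseteq[T]$ be the set of steps whose bit depends only on the second coordinate. The bits read at all other steps depend only on the first. Define

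$$
M=\sum_{t\in\mathcal T}(H_t-H_{t-1}).
$$

Take $\alpha=(i,j)$ and $\beta=(i',j')$. If $j=j'$, every term vanishes by (B.1), so $M_{\alpha\beta}=0$. If $i=i'$, the differences with $t\notin\mathcal T$ vanish. We may then extend the sum to all $t\in[T]$, which gives $M_{\alpha\beta}=z_\alpha-z_\beta$. Thus $M$ agrees with $A^z$ on the mask.

Finally, $M=\sum_{t=0}^Tc_tH_t$, where $c_t=\mathbf 1\{t\in\mathcal T\}-\mathbf 1\{t+1\in\mathcal T\}\in\{0,\pm1\}$. Let row $\alpha$ of $X$ be the concatenation of the $p_t(\alpha)$, and row $\beta$ of $Y$ the concatenation of the $c_ts_t(\beta)$. Then $M=XY^\top$, and both factors have $w(T+1)=S$ columns. ∎

### B.2 Proof of Theorem 2.3

Suppose an algorithm performs the task. We construct a distinguisher for $\mathcal F_\lambda$. Let $n=2^m$, where $m$ is chosen as follows.

- For the first statement, fix an integer $a\ge b/(2\delta)$ and take $m=a\lceil\log\lambda\rceil$. Then $N=\operatorname{poly}(\lambda)$ and $\lambda^b\le N^\delta$.
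- For the strong form, fix an integer $a>\max\{1,1/\gamma\}$, and take $m=\lfloor\lambda^{1/a}\rfloor$ and $C=ab$. Then $\log N=2m\ge\lambda^{1/a}$, so $\lambda^b\le(\log N)^C$. Any fixed polynomial in $N$ is eventually below $2^{\lambda^\gamma}$.

In both cases $\lambda^b\le k$, and $2m\le\lambda$ for large $\lambda$.

Identify $[n]$ with $\{0,1\}^m$. Given an oracle $F$, the distinguisher queries $z_{ij}=F(i,j,0^{\lambda-2m})$ for all cells and forms $A^z$. It runs the algorithm on $(k,A^z)$, stopping it at its time bound. It accepts if the output satisfies (2.2), which can be checked exactly in polynomial time. The total running time is $\operatorname{poly}(N)$.

If $F\sim\mathcal F_\lambda$, Lemma 2.5 shows that $A^z$ satisfies the promise, after padding the factors with zero columns. The distinguisher then accepts with probability at least $2/3$.

If $F$ is uniformly random, so is $z$. By Lemma 2.6 and a union bound over $r\le r_*$, it accepts with probability at most $n2^{-n^2/4}=o(1)$. This contradicts the assumption. ∎

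### B.3 Proof of Corollary 2.4

Every input in Theorem 2.3 has $\mathrm{OPT}_k=0$.

For the first part, take $\delta=\min\{1/2,\eta/(2a)\}$. The algorithm would return a matrix of cost zero and rank at most $N^{1/4-\eta/2}$. For large $n$ this satisfies (2.2).

For the second part, the inputs have $\|A\|_F^2\le2n^3$. The output would have $r\le r_*$ and $r\le5\cdot10^{-5}/\epsilon$. Its cost would be at most $2\epsilon n^3\le10^{-4}n^3/r$, which again gives (2.2). ∎

### B.4 Proof of Theorem 2.7

We use the following bound for a square matrix $X$ of rank at most $q$:

$$
\sum_\alpha|X_{\alpha\alpha}|\le\|X\|_*\le\sqrt q\,\|X\|_F. \tag{B.2}
$$

The first inequality follows by pairing $X$ with a diagonal matrix of signs, which has operator norm at most one.

**Part 1.** We may assume $\operatorname{cost}(M)\le\|A\|_W^2$, since otherwise the comparison with the zero matrix is stronger. Then $\|M\|_W\le2\|A\|_W$. The observed entries split into horizontal off-diagonal entries, vertical off-diagonal entries and diagonal entries. We fit each group by a matrix that vanishes on the other two.

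*Horizontal entries.* Let $s=\lceil2/\epsilon\rceil$. Choose $h:[n]\to[s]$ so that the pairs $j\ne j'$ with $h(j)=h(j')$ carry at most a $1/s$ fraction of

$$
\sum_i\sum_{j\ne j'}A_{(i,j),(i,j')}^2.
$$

Such a map is found by assigning each index in turn to the class that adds the least weight.

For each $i\in[n]$ and $c\in[s]$, consider the submatrix of $A$ with rows $\{(i,j):h(j)=c\}$ and columns $\{(i,j'):h(j')\ne c\}$. Write a best rank-$k$ approximation of it as $\langle a_{ij},b_{ij',c}\rangle$ with vectors in $\mathbb R^k$. Set $b_{ij',h(j')}=0$ and define

$$
L^H_{(i,j),(i',j')}=\langle a_{ij},\,b_{i'j',h(j)}\rangle.
$$

This matrix has rank at most $sk$ and vanishes whenever $j=j'$. On each of the submatrices above, $M$ has rank at most $k$, so $L^H$ fits at least as well as $M$. On the remaining horizontal entries, $L^H$ is zero.

*Vertical entries.* Construct $L^V$ symmetrically. On the off-diagonal observed entries, the cost of $L^H+L^V$ exceeds that of $M$ by at most $\frac\epsilon2\|A\|_W^2$. If $A$ has zero diagonal, we output $L^H+L^V$, which has rank $O(k/\epsilon)$.

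*Diagonal entries.* Let $d=\lceil256k/\epsilon^2\rceil$. On each line, mark the $d$ cells with the largest $|A_{\alpha\alpha}|$, or all cells if $d\ge n$. Let $G$ consist of the cells marked on both of their lines. Every line contains at most $d$ cells of $G$. We can therefore color $G$ greedily with $2d$ colors so that no two cells of one color share a line.

Set $L^D_{\alpha\beta}=A_{\alpha\alpha}$ if $\alpha,\beta\in G$ have the same color, and $L^D_{\alpha\beta}=0$ otherwise. This matrix has rank at most $2d$ and vanishes on all off-diagonal observed entries. Its cost on the diagonal is

$$
\sum_{\alpha\notin G}A_{\alpha\alpha}^2\le\sum_{\alpha}(A-M)_{\alpha\alpha}^2+2\sum_{\alpha\notin G}|A_{\alpha\alpha}M_{\alpha\alpha}|.
$$

A cell $\alpha\notin G$ is unmarked on one of its lines $\ell$, and then $|A_{\alpha\alpha}|\le\|A[\ell]\|_F/\sqrt d$. By (B.2), the Cauchy–Schwarz inequality and (2.1),

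$$
2\sum_{\alpha\notin G}|A_{\alpha\alpha}M_{\alpha\alpha}|
\le2\sqrt{\frac kd}\sum_\ell\|A[\ell]\|_F\|M[\ell]\|_F
\le4\sqrt{\frac kd}\,\|A\|_W\|M\|_W
\le\frac\epsilon2\|A\|_W^2.
$$

Hence $L=L^H+L^V+L^D$ has the required cost, and its rank is at most $2sk+2d=O(k/\epsilon^2)$.

**Part 2.** We first show how to join compatible blocks.

**Lemma B.1.** *Suppose each line $\ell$ carries a matrix $B_\ell\in\mathbb R^{\ell\times\ell}$ of rank at most $q$, where $q\ge1$. Suppose also that the two lines through each cell $\alpha$ assign the same value to the entry $(\alpha,\alpha)$. Then one can compute in polynomial time a matrix $L$ of rank at most $3\sqrt{qn}+3q+1$ with $L[\ell]=B_\ell$ for all $\ell$.*

*Proof.* Factor each horizontal block as $\langle a_{ij},b_{ij'}\rangle$ with vectors in $\mathbb R^q$. The matrix $L'_{\alpha\beta}=\langle a_\alpha,b_\beta\rangle$ has rank at most $q$ and is correct on all horizontal blocks.

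On the $j$th vertical line, the residual $B_\ell-L'[\ell]$ has rank at most $2q$ and zero diagonal. Write its entries as $\langle u_{ij},v_{i'j}\rangle$ with vectors in $\mathbb R^{2q}$. Then $\langle u_{ij},v_{ij}\rangle=0$ for every cell.

Let $t_1=\lceil\sqrt{n/q}\rceil$ and $t_2=\lceil\sqrt{nq}\rceil$. Identify $[n]$ with a subset of $[t_1]\times[t_2]$, writing $j=(j_1,j_2)$. Put $u_{ij}=0$ for pairs $j$ outside this subset, and define

$$
L''_{(i,j),(i',j')}=\langle u_{i,(j_1',j_2)},v_{i'j'}\rangle-\langle u_{i',(j_1',j_2)},v_{i'j'}\rangle.
$$

If $i=i'$, the two terms cancel. If $j=j'$, the first term is the required residual and the second is zero. Thus $L=L'+L''$ is correct on every block.

The first term of $L''$ has rank at most $2q$ on the columns with any fixed $j_1'$, so its rank is at most $2qt_1$. The second depends on the row only through $j_2$, so its rank is at most $t_2$. Therefore $\operatorname{rank}(L)\le q+2qt_1+t_2\le3\sqrt{qn}+3q+1$. ∎

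We now analyze Algorithm 1. Fix $M$ of line rank at most $k$ and let $\kappa=\operatorname{cost}(M)$. The optimality of $C_\ell$, the triangle inequality and (2.1) give

$$
\sum_\ell\|A[\ell]-C_\ell\|_F^2\le2\kappa,\qquad \sum_\ell\|M[\ell]-C_\ell\|_F^2\le8\kappa.
$$

Each $M[\ell]-C_\ell$ has rank at most $2k$. By (B.2), the value of $\Phi$ at the diagonal of $M$ is at most $16k\kappa$. Step 2, which can be written as a convex quadratic program, therefore finds $g$ with $\Phi(g)\le32k\kappa$.

For a line $\ell$, put $\xi_\alpha=g_\alpha-(C_\ell)_{\alpha\alpha}$. The matrix with entries $\operatorname{sign}(\xi_\alpha)\sqrt{|\xi_\alpha\xi_\beta|}$ has rank at most one, diagonal $\xi$, and Frobenius norm $\sum_{\alpha\in\ell}|\xi_\alpha|$. Step 3 adds it to $C_\ell$ to obtain $B_\ell$.

These blocks satisfy the hypothesis of Lemma B.1 with $q=k+1$. The resulting $L_1$ has rank $O(\sqrt{kn}+k)$, and

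$$
\|A-L_1\|_W^2\le\sum_\ell\|A[\ell]-B_\ell\|_F^2\le4\kappa+2\Phi(g)\le68k\kappa.
$$

The matrix $M-L_1$ has line rank at most $2k+1$. Comparing with it in Step 5, part 1 bounds the final cost by

$$
\kappa+\frac{\epsilon}{68k}\|A-L_1\|_W^2\le(1+\epsilon)\kappa.
$$

This step adds $O(k^3/\epsilon^2)$ to the rank. Since $\sqrt n=N^{1/4}$, the proof is complete. ∎

## C Proofs in Section 3

Let $A$ be an input of Theorem 2.3, with promised factors $X,Y$. Their rows $x_\alpha,y_\beta$ have squared norm at most $k$.

### C.1 Proof of Corollary 3.1

Form a partial matrix of order $10N$. Its leading $N\times N$ block contains $A$ on the rook mask. Every entry outside its leading $3N\times3N$ block is observed and equals zero. All other entries are unobserved, so at least $91\%$ are observed.

Below each of $X$ and $Y$, append $\lceil N/k\rceil$ copies of $\sqrt k\,I_k$, which take at most $2N$ rows. Then append zero rows to reach $10N$ rows. Call the results $\tilde X$ and $\tilde Y$. The product $\tilde X\tilde Y^\top$ is a completion.

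Since $\tilde X^\top\tilde X\succeq NI_k$, the matrix $\tilde X$ has full column rank, and each of its rows has leverage at most $k/N=10k/(10N)$. The same holds for $\tilde Y$. The completion thus has rank $k$ and is $10$-incoherent. The leading block of any completion of rank at most $r_*$ would satisfy (2.2), contradicting Theorem 2.3. ∎

### C.2 Proof of Corollary 3.2

Use one point $o$ and two points $\phi_\alpha,\psi_\alpha$ for each cell. Prescribe squared distance $1$ between $o$ and every other point. Whenever $W_{\alpha\beta}=1$, prescribe squared distance $2-2A_{\alpha\beta}/k$ between $\phi_\alpha$ and $\psi_\beta$. An exact realization in $\mathbb R^{k+2}$ is given by $o=0$ and

$$
\phi_\alpha=\Big(\frac{x_\alpha}{\sqrt k},\ \sqrt{1-\frac{\|x_\alpha\|^2}k},\ 0\Big),\qquad
\psi_\beta=\Big(\frac{y_\beta}{\sqrt k},\ 0,\ \sqrt{1-\frac{\|y_\beta\|^2}k}\Big).
$$

Suppose we are given points in $\mathbb R^r$ with error at most $\eta=1/(300k\sqrt r)$. Translate them so that $o=0$, and let $L_{\alpha\beta}=k\langle\phi_\alpha,\psi_\beta\rangle$. Then $\operatorname{rank}(L)\le r$. By polarization, $|L_{\alpha\beta}-A_{\alpha\beta}|\le3k\eta/2$ on the mask. Hence

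$$
\|A-L\|_W^2\le2n^3(3k\eta/2)^2\le10^{-4}n^3/r.
$$

This gives (2.2) and contradicts Theorem 2.3. ∎

## D Key Incompressibility Lemma

### D.1 Proof sketch

We first show that an accurate fit yields one small symmetric matrix per line, such that most bits $z_{ij}$ can be read from the matrices of the two lines through $(i,j)$. We then count the tables that can be read in this way.

Let $d=r+2$. For a symmetric $d\times d$ matrix $S$, define

$$
p(S)=2\operatorname{adj}(S)_{d,d-1}-\operatorname{adj}(S)_{d-1,d-1}.
$$

This is a polynomial of degree $d-1$ in the entries of $S$.

**Lemma D.1.** *Suppose $\operatorname{rank}(L)\le r$ and $\|A^z-L\|_W^2\le E$, where $E>0$. Then there are symmetric $d\times d$ matrices $P_1,\dots,P_n,Q_1,\dots,Q_n$ such that*

$$
\#\big\{(i,j):z_{ij}\ne\mathbf 1\{p(P_i+Q_j)>0\}\big\}\le2\sqrt{6ndE}.
$$

The counting step uses the theorem of Warren (1968), in the form that allows zero signs (see Goldberg and Jerrum, 1995).

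**Lemma D.2.** *Any $m$ real polynomials of degree at most $\Delta\ge1$ in $V\le m$ variables realize at most $(8e\Delta m/V)^V$ sign patterns in $\{-1,0,1\}^m$.*

### D.2 Proof of Lemma D.1

Write $L_{\alpha\beta}=\langle x_\alpha,y_\beta\rangle$ with vectors in $\mathbb R^r$. For each cell, define three vectors in $\mathbb R^d$:

$$
u_{ij}=(x_{ij},\,1,\,z_{ij}),\qquad v_{ij}=(y_{ij},\,z_{ij},\,-1),\qquad \bar v_{ij}=(y_{ij},\,0,\,0).
$$

By (2.3), their inner products are the errors on the horizontal and vertical blocks:

$$
\langle u_{ij},v_{ij'}\rangle=(L-A^z)_{(i,j),(i,j')},\qquad
\langle u_{ij},\bar v_{i'j}\rangle=(L-A^z)_{(i,j),(i',j)}. \tag{D.1}
$$

Choose $\eta>0$ so small that $2\eta\sum_{i,j}\|u_{ij}\|^2\le E$. Define the positive definite matrices

$$
P_i=\eta I+\sum_{j'}v_{ij'}v_{ij'}^\top,\qquad Q_j=\eta I+\sum_{i'}\bar v_{i'j}\bar v_{i'j}^\top,\qquad S_{ij}=P_i+Q_j.
$$

To each cell we attach a residual and a leverage score:

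$$
\rho_{ij}=u_{ij}^\top S_{ij}u_{ij},\qquad
\tau_{ij}=v_{ij}^\top P_i^{-1}v_{ij}+\bar v_{ij}^\top Q_j^{-1}\bar v_{ij}.
$$

By (D.1) and (2.1),

$$
\sum_{i,j}\rho_{ij}=\sum_\ell\|(L-A^z)[\ell]\|_F^2+2\eta\sum_{i,j}\|u_{ij}\|^2\le3E. \tag{D.2}
$$

For each $i$, we have $\sum_jv_{ij}^\top P_i^{-1}v_{ij}=\operatorname{Tr}(I-\eta P_i^{-1})\le d$. The same bound holds for each $Q_j$, so

$$
\sum_{i,j}\tau_{ij}\le2nd. \tag{D.3}
$$

Now fix a cell and take any vector of the form $u=(x,1,\zeta)\in\mathbb R^d$. The vectors $v_{ij}$ and $\bar v_{ij}$ agree in their first $r$ coordinates, so

$$
z_{ij}-\zeta=\langle u,v_{ij}\rangle-\langle u,\bar v_{ij}\rangle.
$$

Applying the Cauchy–Schwarz inequality to each inner product, and then to the sum, gives

$$
|z_{ij}-\zeta|
\le\sqrt{u^\top P_iu}\sqrt{v_{ij}^\top P_i^{-1}v_{ij}}+\sqrt{u^\top Q_ju}\sqrt{\bar v_{ij}^\top Q_j^{-1}\bar v_{ij}}
\le\sqrt{\tau_{ij}\;u^\top S_{ij}u}. \tag{D.4}
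$$

Let $\hat u$ minimize $u^\top S_{ij}u$ subject to the $(d-1)$st coordinate being $1$. It is the $(d-1)$st column of $S_{ij}^{-1}$, divided by $(S_{ij}^{-1})_{d-1,d-1}$. Its last coordinate is therefore

$$
\hat\zeta_{ij}=\frac{\operatorname{adj}(S_{ij})_{d,d-1}}{\operatorname{adj}(S_{ij})_{d-1,d-1}}.
$$

The denominator is positive because $S_{ij}$ is positive definite. Thus $\hat\zeta_{ij}>1/2$ exactly when $p(S_{ij})>0$.

The vector $u_{ij}$ is feasible in this minimization, so $\hat u^\top S_{ij}\hat u\le\rho_{ij}$. Applying (D.4) to $\hat u$, summing over cells, and using (D.2) and (D.3), we obtain

$$
\sum_{i,j}|z_{ij}-\hat\zeta_{ij}|\le\sum_{i,j}\sqrt{\tau_{ij}\rho_{ij}}\le\sqrt{6ndE}.
$$

Every cell with $z_{ij}\ne\mathbf 1\{\hat\zeta_{ij}>1/2\}$ contributes at least $1/2$ to the left side. This proves the lemma. ∎

### D.3 Proof of Lemma 2.6

Let $\mathcal Z$ be the set of all tables $\big(\mathbf 1\{p(P_i+Q_j)>0\}\big)_{i,j}$, as the $2n$ symmetric matrices vary. Each such table is determined by the signs of $n^2$ polynomials of degree $d-1$ in $V=nd(d+1)$ variables. Since $d(d+1)\le12r^2$ and $r\le r_*$,

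$$
V\le12nr^2\le\frac{n^2}{4\log(22n)}\le n^2.
$$

Also $(d-1)n^2/V\le n$ and $8e<22$. Lemma D.2 therefore gives

$$
|\mathcal Z|\le(22n)^V\le2^{n^2/4}.
$$

Suppose $z$ admits a matrix of rank at most $r$ and cost at most $E=10^{-4}n^3/r$. By Lemma D.1 and $d\le3r$, its Hamming distance from $\mathcal Z$ is at most

$$
2\sqrt{18\cdot10^{-4}}\;n^2<n^2/10.
$$

A Hamming ball of this radius contains at most $2^{H(1/10)n^2}\le2^{n^2/2}$ tables, where $H$ is the binary entropy. Hence at most $2^{3n^2/4}$ of the $2^{n^2}$ tables admit such a matrix. ∎

### D.4 Optimality of Lemma 2.6

For every $z$, the matrix $A^z$ has zero diagonal and line rank at most two. Part 1 of Theorem 2.7, with $M=A^z$, gives cost $O(n^3/r)$ at rank $r$. Lemma B.1 gives cost zero at rank at most $3\sqrt{2n}+7$. The error bound in Lemma 2.6 is therefore sharp up to a constant, and its range of ranks is sharp up to a factor $O(\sqrt{\log n})$.
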